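\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ap}{\textsc{ap}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\tO}{\widetilde{O}}

\title{The Attrition Process:\\ Learnability and Data Protection at Log-Star Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It was conjectured that differentially private learning needs a number of examples polynomial in the VC dimension and in the iterated logarithm $\log^*|\X|$ of the domain size. The conjecture was recently refuted. We show that a bound of this form does hold for every model with $d$ real parameters whose predictions take $t$ arithmetic operations and comparisons, ReLU networks included: $\mathrm{poly}(d,t)\cdot\tO(\log^*|\X|)$ examples suffice. The same dependence on $\X$, which is optimal up to lower-order factors, holds for every fixed model definable in an o-minimal structure, such as a sigmoid network. For halfspaces our bound is $\tO(d^2\log^*|\X|)$, where the best exponent of $d$ we know of in a log-star bound was $2.5$. For all these models, one can also \emph{publish} a private synthetic sample that preserves the risk of every classifier, again at log-star cost. The results come from one mechanism, the Attrition Process (\ap), which repeatedly draws a classifier in secret and discards the examples it gets wrong. Its privacy loss does not depend on the number of rounds.
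\end{abstract}

\noindent\textbf{Keywords}: Supervised learning, Differential privacy, Synthetic data, Halfspaces, Neural networks.

\section{Introduction}

The holder of a sensitive dataset wants two things from a release. It should be safe against inference attacks, and others should still be able to learn from it. We ask how much data it takes to guarantee both, for the models that are used in practice.

Consider a hospital that wants to share labelled patient records, so that outside teams can train a neural network on them. The features are real measurements stored with $b$ bits of precision. Without any protection, the number of records needed depends on the size of the network and not on $b$. General-purpose private mechanisms need a number of records that grows as a power of $b$. Is this a real cost of protection, or can the hospital publish useful data at a cost that is almost independent of how finely it measures?

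Nock, Patrini, Lattimore and Caetano \cite{nplc} argued that protection and learnability can be controlled together. Their Crossover Process shuffles features between examples so as to alter odds ratios and other measures of dependence. They set differential privacy \cite{dmns} aside for two reasons: it protects individuals and not global relationships, and its trade-off with learning appeared unfavourable. We take up the second point, in the model where a trusted curator holds the data.

A finite class $\HH$ over a domain $\X$ can be learned privately from $O(\log|\HH|)$ examples \cite{klnrs}, and also from a number of examples nearly linear in its Littlestone dimension \cite{my}. For thresholds on a line, both quantities are of order $\log|\X|$. The true cost is far smaller: it is $\log^*|\X|$, up to lower-order factors \cite{bnsv,almm,clnss}. This suggested the \emph{log-star conjecture}, that a polynomial in the VC dimension and in $\log^*$ of the Littlestone dimension always suffices. Stemmer and Tsfadia \cite{st} refuted it, along with its weaker form in terms of $\log^*|\X|$: some classes of VC dimension two need $\Omega(\log\log\log|\HH|)$ examples. See also \cite{ds}. It is therefore necessary to ask which classes obey a log-star bound.

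Among models with many real parameters, halfspaces have received the most attention \cite{bmns,kmst,nty}; see Table \ref{t-half}. Karni and Tsfadia \cite{kt} recently returned to them within a framework for learning one component at a time. We know of no earlier log-star bound for halfspaces with an exponent of $d$ below $2.5$. The algorithms of \cite{bmns,kmst,nty} rest on convexity. They extend to Boolean combinations of halfspaces \cite{abms}, but a ReLU network may need exponentially many halfspaces, and a sigmoid network has no such description in general.

\begin{table}[t]
\centering
\begin{tabular}{l|l}\hline\hline
Source & Examples, up to logarithmic factors\\\hline
Generic learner \cite{klnrs} & $d^{2}\log g$\\
Beimel, Moran, Nissim and Stemmer \cite{bmns} & $d^{4.5}\,2^{O(\log^* g)}$\\
Kaplan, Mansour, Stemmer and Tsfadia \cite{kmst} & $d^{2.5}\,2^{O(\log^* g)}$\\
Nissim, Tsfadia and Yan \cite{nty} & $d^{5.5}\log^* g$\\
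Corollary \ref{c-models} & $d^{2}\log^* g$\\\hline\hline
\end{tabular}
\caption{Some bounds for privately learning halfspaces over the grid $\{1,\dots,g\}^d$, at fixed accuracy and privacy.}\label{t-half}
\end{table}

\begin{center}
\fbox{\parbox{0.93\textwidth}{Convexity is not needed. If a sample cuts the parameter space into few connected regions, then private learning depends on the domain only through $\log^*|\X|$. Counting these regions is also the classical way to bound the VC dimension of a parametric model.}}
\end{center}

\noindent Our \textbf{main contribution} is the \emph{Attrition Process}, \ap. It lets an analyst question a dataset for any number of rounds under a single privacy budget. The price of a round is paid in discarded examples. We use the \ap\ to prove that
\begin{enumerate}
\item[(a)] halfspaces are privately learnable from $\tO(d^2\log^*|\X|)$ examples;
\item[(b)] every model with $d$ real parameters that is evaluated in $t$ arithmetic steps is privately learnable from $\tO(d^3t^2\log^*|\X|)$ examples;
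\item[(c)] every fixed o-minimal model is privately learnable from $\tO(\log^*|\X|)$ examples;
\item[(d)] for the same models, a private synthetic sample that preserves all risks can be released with the same dependence on $\X$. The generic bound for this task is linear in $\log|\X|$ \cite{blr}.
\end{enumerate}
The learners are proper and work in the agnostic setting. All results concern sample size; we make no claim about running time.

Several ingredients come from earlier work. Running the exponential mechanism \cite{mt} in secret over the labellings of a sample is the relabelling step of Beimel, Nissim and Stemmer \cite{bns}. Charging a record's privacy loss to its chance of being discarded goes back to private set cover \cite{glmrt}, and discarding is used to avoid composition in \cite{ss,clnss}. Fixing parameters one at a time is the approach of \cite{bmns,kmst}. What is new is the proof that relabelling, when combined with discarding, can be repeated indefinitely, and a random bisection that takes the place of convexity.

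\medskip
\noindent\textbf{Organisation of the paper} --- \S\ref{s-not} fixes notation and \S\ref{s-ap} defines the \ap. \S\ref{s-priv} states its privacy guarantee. \S\ref{s-learn} applies it to learning and \S\ref{s-rel} to data release. \S\ref{s-disc} concludes. All proofs are in \S\ref{s-proofs}.

\section{General notations and definitions}\label{s-not}

\textbf{Learning setting} --- Write $[m]=\{1,\dots,m\}$. The domain $\X$ is finite and public. A \emph{model} is a family $\HH=\{h_\theta:\theta\in\R^d\}$ of maps $\X\to\{-1,1\}$, and $v\ge1$ bounds its VC dimension. Examples are drawn i.i.d.\ from an unknown distribution $\D$ on $\X\times\{-1,1\}$, and $\risk_\D(\theta)=\Pr_\D[h_\theta(x)\neq y]$. We call $\D$ \emph{realizable} if some $\theta$ has zero risk. The number $\log^*N$ counts how many times $\log_2$ must be applied to $N$ to reach a value at most $1$; we take it to be at least $1$. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\delta,\eta\in(0,1/2)$. The notation $\tO(\cdot)$ hides factors polylogarithmic in its argument, in $1/\delta$ and in $1/\eta$.

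\medskip
\noindent\textbf{Privacy} --- A mechanism $\mathcal{A}$ is \emph{$(\varepsilon,\delta)$-private} if
\[
\Pr[\mathcal{A}(S)\in\mathcal{E}]\le e^{\varepsilon}\Pr[\mathcal{A}(S')\in\mathcal{E}]+\delta
\]
for all events $\mathcal{E}$ and all inputs $S,S'$ that differ in one entry. If the inputs differ in at most $k$ entries, the inequality then holds with $(k\varepsilon,ke^{k\varepsilon}\delta)$ in place of $(\varepsilon,\delta)$. This is called group privacy. We use one private algorithm as a black box.

\begin{fact}[Interior point, \cite{clnss}]\label{f-ip}
For all $N\ge2$ and $\varepsilon_1,\delta_1,\eta_1\in(0,1/2)$ there is an integer
\[
B=O\!\left(\frac{\log^*N}{\varepsilon_1}\cdot\mathrm{polylog}\frac{\log^*N}{\varepsilon_1\delta_1\eta_1}\right)
\]
with the following property. For every totally ordered set $I$ of at most $N$ elements there is an $(\varepsilon_1,\delta_1)$-private mechanism $\IP:I^B\to I$ whose output lies between its smallest and its largest input, inclusive, with probability at least $1-\eta_1$.
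\end{fact}

\noindent\textbf{Constraints} --- We identify an example $(x,y)$ with the set $\{\theta:h_\theta(x)=y\}$. More generally, fix a public family $\C$ of $M<\infty$ subsets of $\R^d$, called \emph{constraints}. A dataset is a sequence $(C_1,\dots,C_m)\in\C^m$. For $R\subseteq[m]$, the \emph{pattern} of $\theta$ on $R$ and its error are
\[
Q_R(\theta)=\{j\in R:\theta\notin C_j\},\qquad \err_R(\theta)=|Q_R(\theta)|.
\]
For $i\in[d]$ and $z\in\R^{i-1}$, the \emph{fibre} $F_z$ is the set of $\theta\in\R^d$ whose first $i-1$ coordinates equal $z$. For $i=1$ it is all of $\R^d$.

\begin{definition}
We write $V=V(m)$ for a number such that every dataset of size at most $m$ has at most $e^V$ patterns. We write $K=K(m)\ge 1$ for a number such that, for every such dataset, every fibre can be partitioned into at most $e^K$ connected sets on each of which the pattern is constant.
\end{definition}

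One may always take $V=K$. For a model, Sauer's lemma also allows $V=v\ln(m+1)$.

\section{The Attrition Process}\label{s-ap}

The \ap\ interacts with a \emph{strategy} for a fixed number $\rho$ of rounds. In each round the strategy names a nonempty set $\Theta\subseteq\R^d$ and a map $\phi:\Theta\to I$ into a totally ordered set of at most $N$ elements. It receives an element of $I$. The strategy sees the earlier answers and may toss finitely many coins, but it never sees the dataset. The answers and coins form the \emph{transcript}. Put
\[
L=\lceil4\ln(4/\delta)\rceil+1,\qquad \gamma=e^{-1/L},\qquad q=\frac{\varepsilon}{16(L+1)}.
\]
Take $B$ and $\IP$ from Fact \ref{f-ip} with $\varepsilon_1=1/L$, $\delta_1=\delta/(6L)$ and $\eta_1=\eta/(3\rho)$.

\begin{definition}\label{d-ap}
The \textbf{Attrition Process} first keeps each index of $[m]$ independently with probability $q$. Call the kept set $P$, and initialise the set of \textbf{survivors} to $R=P$. In each round, given $(\Theta,\phi)$, the process makes $B$ successive \textbf{draws}. A draw has three steps.
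\begin{enumerate}
\item Choose $Q$ among the distinct patterns $\{Q_R(\theta):\theta\in\Theta\}$, with probability proportional to $\gamma^{|Q|}$.
\item Record the value $\min\{\phi(\theta):\theta\in\Theta,\ Q_R(\theta)=Q\}$.
\item Replace $R$ by $R\setminus Q$.
\end{enumerate}
The answer of the round is $\IP$ applied to the $B$ recorded values.
\end{definition}

The sets $P$, $R$, $Q$ and the recorded values are never shown. A discarded record does not return, so a parameter that has been drawn satisfies every survivor from then on.

\section{The Attrition Process and differential privacy}\label{s-priv}

\begin{theorem}\label{t-priv}
For every family $\C$, every strategy and every number of rounds, the transcript of the \ap\ is $(\varepsilon,\delta)$-private.
\end{theorem}
(proof in Subsection \ref{p-priv}) The reason is as follows. Each draw selects a set of parameters that agree on all the other records. If a given record is satisfied throughout that set, it does not affect the recorded value. If it is violated throughout, it is discarded. If it cuts the set in two, it may change the recorded value arbitrarily. But the two halves have almost the same weight, so the record is then discarded with probability close to $1/2$. Hence it changes only $O(\log(1/\delta))$ recorded values \emph{in the whole run}, and $\IP$ hides that many changes.

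The next lemma says what a round costs and what it delivers. Let $T=\rho B$ be the total number of draws, and let
\[
\Lambda=L\,\bigl(V+\ln(3T/\eta)\bigr).
\]

\begin{lemma}\label{l-round}
Fix the dataset and $P$. With probability at least $1-2\eta/3$, both of the following hold.
\begin{enumerate}
\item[(i)] Every draw discards at most $\min_{\theta\in\Theta}\err_R(\theta)+\Lambda$ records, where $R$ is the set of survivors before the draw.
\item[(ii)] After every round, with answer $u$, there are $\theta^-,\theta^+\in\Theta$ that satisfy all survivors and have $\phi(\theta^-)\le u\le\phi(\theta^+)$.
\end{enumerate}
\end{lemma}
(proof in Subsection \ref{p-round})

\section{The Attrition Process and learnability}\label{s-learn}

\noindent\textbf{Satisfying constraints} --- We consider two settings, each with its own number $r$ of rounds per parameter.
\begin{itemize}
\item[] Setting (A): every constraint is convex. Put $r=1$ and $N=2^{M+2}+1$.
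\item[] Setting (B): $K$ is finite. Put $r=\lceil\log_2(12de^K/\eta)\rceil$ and $N=\lceil2^{M+2}e^K\rceil+1$.
\end{itemize}

\begin{theorem}\label{t-solve}
In either setting there is a strategy with $\rho=dr$ rounds whose transcript determines a point $\hat\theta\in\R^d$ with the following property. For every dataset and every $P$, with probability at least $1-\eta$,
\[
\err_P(\hat\theta)\le\min_{\theta\in\R^d}\err_P(\theta)+D,\qquad\text{where}\quad D=T\Lambda=\tO\bigl(d\,r\,(V+1)\log^*M\bigr).
\]
\end{theorem}
(proof in Subsection \ref{p-solve}) The strategy fixes one coordinate at a time. By Lemma \ref{l-round}, each answer lies between two feasible values of that coordinate. In Setting (A) the answer is therefore feasible itself. In Setting (B) it may fall in a gap, but each side of it still contains a feasible value. The strategy can then keep a side chosen by a fair coin. On average this halves the number of places where feasibility changes, so after about $K$ rounds there are none left.

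\medskip
\noindent\textbf{Generalisation} --- Put $\kappa=1$ in Setting (A). In Setting (B), let $\kappa\ge1$ be such that $K(m)\le\kappa\ln(2m)$ for all $m$.

\begin{theorem}\label{t-learn}
Suppose the constraints of a model are in Setting (A) or (B). There is an $(\varepsilon,\delta)$-private learner that, with probability at least $1-\eta$, returns $\hat\theta$ with $\risk_\D(\hat\theta)\le\min_\theta\risk_\D(\theta)+\alpha$ from
\[
m=\tO\!\left(\frac{d\,v\,\kappa\,\log^*|\X|}{\alpha\,\varepsilon}+\frac{v}{\alpha^2\varepsilon}\right)
\]
examples. For realizable $\D$, the second term can be dropped.
\end{theorem}
(proof in Subsection \ref{p-learn})

\medskip
\noindent\textbf{Bounds for standard models} --- A set is \emph{$(s,\Delta)$-semialgebraic} if membership in it is determined by the signs of at most $s$ real polynomials of degree at most $\Delta$. A model on $\R^a$ is \emph{o-minimal} if $\{(\theta,x):h_\theta(x)=1\}$ is definable in an o-minimal expansion of the real field \cite{vdd}. By Wilkie's theorem \cite{w}, this covers every fixed architecture built from arithmetic, comparisons, $\exp$ and $\log$. Sigmoid units and softmax attention are examples.

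\begin{corollary}\label{c-models}
In Theorem \ref{t-learn}, the product $dv\kappa$ can be replaced by
\begin{enumerate}
\item[(a)] $d^2$, for halfspaces over any finite $\X\subset\R^d$;
\item[(b)] $d^3\ln^2(2s\Delta)$, if $\{\theta:h_\theta(x)=1\}$ is $(s,\Delta)$-semialgebraic for every $x$; in particular by $d^3t^2$, if $h_\theta(x)$ is computed with at most $t$ arithmetic operations and comparisons;
\item[(c)] a constant that depends only on the model, for an o-minimal model on $\R^a$ and any finite $\X\subset\R^a$.
\end{enumerate}
\end{corollary}
(proof in Subsection \ref{p-models}) Part (b) is polynomial in the size of a ReLU network of any depth. It also covers decision trees and decision \textsc{dag}s with linear tests.

The dependence on $\X$ cannot be improved beyond the factors hidden in $\tO$. Halfspaces over collinear points include thresholds, and these need $\Omega(\log^*|\X|)$ examples for small constant $\alpha,\eta,\varepsilon$ and $\delta$ of order $1/(m^2\log m)$ \cite{almm}. Nor can $dv\kappa$ be replaced by a function of $v$ alone for all finite classes, by \cite{st}.

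\section{The Attrition Process and data release}\label{s-rel}

We return to the hospital, which wants to publish data and not a classifier. Identify a sample with its empirical distribution. For two distributions or samples, put
\[
\disc(Y,Y')=\sup_{\theta\in\R^d}\bigl|\risk_Y(\theta)-\risk_{Y'}(\theta)\bigr|.
\]
If $\disc(Y,\D)\le\alpha$, then every classifier of the model has true risk within $\alpha$ of its error on $Y$, however it was trained.

The curator may also want the release to display chosen statistics, as in \cite{nplc}. We allow for this through a public, finite, nonempty set $\Y$ of admissible samples over $\X\times\{-1,1\}$. For instance, $\Y$ may consist of the samples of a given size that have a prescribed odds ratio, or that pass a given independence test.

\begin{theorem}\label{t-rel}
Let $\X\subset\R^a$ be finite, and suppose $\{(\theta,x)\in\R^d\times\R^a:h_\theta(x)=1\}$ is $(s,\Delta)$-semialgebraic. There is an $(\varepsilon,\delta)$-private mechanism that uses
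\[
\mathrm{poly}\bigl(d,a,\ln(2s\Delta),1/\alpha\bigr)\cdot\tO\!\left(\frac{\log^*|\X|}{\varepsilon}\right)
\]
examples from $\D$ and returns $\hat Y\in\Y$ such that, with probability at least $1-\eta$,
\[
\disc(\hat Y,\D)\le\min_{Y\in\Y}\disc(Y,\D)+\alpha.
\]
For an o-minimal model the same holds, with the polynomial replaced by a constant that depends only on the model and on $\alpha$.
\end{theorem}
(proof in Subsection \ref{p-rel}) If $\Y$ is the set of all samples of size $\lceil cv/\alpha^2\rceil$, for a suitable absolute constant $c$, then the minimum is at most $\alpha$ and all risks are preserved within $2\alpha$. For a smaller $\Y$, the minimum is the distortion that any admissible release must incur, private or not.

\section{Discussion and conclusion}\label{s-disc}

The log-star conjecture fails for arbitrary classes. We have shown that its finite-domain form holds for semialgebraic models, with the size of the description in the role of the VC dimension, and that this extends from learning to the release of synthetic data. The privacy analysis of the \ap\ uses no geometry, so it may serve in other adaptive searches as well.

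Three limits remain. For halfspaces, there is still a factor $d$ between our bound and the non-private one. A draw ranges over a number of patterns that can be exponential in $d$, and we do not know how to make it efficient. Finally, the protection is that of differential privacy, so it concerns inferences about individuals. Theorem \ref{t-rel} controls which global relationships the release displays, but it does not hide those that follow from the risks it preserves.

\begin{thebibliography}{99}\small
\bibitem{abms} N. Alon, A. Beimel, S. Moran and U. Stemmer. Closure properties for private classification and online prediction. \emph{COLT}, 2020.
\bibitem{almm} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{basu} S. Basu. Combinatorial complexity in o-minimal geometry. \emph{Proc. London Math. Soc.}, 100, 2010.
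\bibitem{bprqe} S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM}, 43, 1996.
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. \emph{Proc. Amer. Math. Soc.}, 133, 2005.
\bibitem{bmns} A. Beimel, S. Moran, K. Nissim and U. Stemmer. Private center points and learning of halfspaces. \emph{COLT}, 2019.
\bibitem{bns} A. Beimel, K. Nissim and U. Stemmer. Learning privately with labeled and unlabeled examples. \emph{SODA}, 2015.
\bibitem{blr} A. Blum, K. Ligett and A. Roth. A learning theory approach to non-interactive database privacy. \emph{STOC}, 2008.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{bnsv} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
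\bibitem{clnss} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. \emph{STOC}, 2023.
\bibitem{ds} P. Dharangutte and A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{glmrt} A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem{kmst} H. Kaplan, Y. Mansour, U. Stemmer and E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. \emph{NeurIPS}, 2020.
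\bibitem{kt} D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{my} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{nrs} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem{nty} K. Nissim, E. Tsfadia and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv preprint, 2025.
\bibitem{nplc} R. Nock, G. Patrini, F. Lattimore and T. Caetano. The Crossover Process: learnability and data protection from inference attacks. arXiv:1606.04160, 2016.
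\bibitem{ss} M. Sadigurschi and U. Stemmer. On the sample complexity of privately learning axis-aligned rectangles. \emph{NeurIPS}, 2021.
\bibitem{st} U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
\bibitem{w} A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\end{thebibliography}

\section{Proofs}\label{s-proofs}

\subsection{Proof of Theorem \ref{t-priv}}\label{p-priv}

We first prove a one-sided bound for a fixed kept set. The initial subsampling then turns it into privacy.

\begin{lemma}\label{l-one}
Fix a dataset, an index $j$ and a set $P_0\subseteq[m]\setminus\{j\}$. Let $\Pr_0$ and $\Pr_1$ be the laws of the process started from $R=P_0$ and from $R=P_0\cup\{j\}$. For every set $\mathcal{E}$ of transcripts,
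\[
\Pr\nolimits_1[\mathcal{E}]\le e^2(L+1)\Pr\nolimits_0[\mathcal{E}]+\delta.
\]
\end{lemma}

\begin{proof}
Note that $L\ge10$, so $\gamma\ge1/2$. Number the draws $t=1,\dots,T$ across all rounds. The \emph{reduced history} $\omega$ of a run consists of its transcript and of the drawn patterns with the index $j$ removed. It takes finitely many values. The part of $\omega$ that precedes draw $t$ determines the current set $\Theta_t$, the current map, and the set $R_t$ of survivors other than $j$.

\medskip
\noindent\textbf{One draw.} For a pattern $Q$ of $\Theta_t$ on $R_t$, let $G_t(Q)=\{\theta\in\Theta_t:Q_{R_t}(\theta)=Q\}$. Call $Q$
\begin{itemize}
\item \emph{safe} if $G_t(Q)\subseteq C_j$;
\item \emph{fatal} if $G_t(Q)\cap C_j=\emptyset$;
\item \emph{split} otherwise.
\end{itemize}
A draw has the type of its reduced pattern, so the types of all draws are determined by $\omega$. Let $p_t(Q)$ be the probability of drawing $Q$ when the survivors are exactly $R_t$. Let $s_t$ and $f_t$ be the total $p_t$-mass of the split and of the fatal patterns.

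Suppose $j$ is still a survivor. A safe $Q$ extends to the single pattern $Q$, a fatal one to $Q\cup\{j\}$, and a split one to both. Whenever these extensions exist, their probabilities are
\begin{equation}\label{e-draw}
\frac{p_t(Q)}{Z_t}\ \text{ for }Q,\qquad\frac{\gamma\,p_t(Q)}{Z_t}\ \text{ for }Q\cup\{j\},\qquad\text{where } Z_t=1+\gamma s_t-(1-\gamma)f_t.
\end{equation}
By convexity of $f\mapsto\gamma^f$,
\begin{equation}\label{e-Z}
e^{-f_t/L}=\gamma^{f_t}\le1-(1-\gamma)f_t\le Z_t\le2.
\end{equation}
If $Q$ is safe or fatal, the minimum in step 2 is taken over $G_t(Q)$, so the recorded value is the same as it would be without $j$. Once $j$ has been discarded, each draw has law $p_t$ and records the same value as it would without $j$.

\medskip
\noindent\textbf{Three unlikely events.} We work under $\Pr_1$. Let $\tau$ be the draw that discards $j$, with $\tau=\infty$ if there is none. Call draw $t\in[T]$ \emph{live} if $t\le\tau$.

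Let $\mathcal{B}_1$ be the event that more than $L$ live draws are split. Given the past and the reduced pattern, a live split draw discards $j$ with probability $\gamma/(1+\gamma)\ge1/4$, by (\ref{e-draw}). On $\mathcal{B}_1$ the index $j$ survives $L$ such draws. Hence
\[
\Pr\nolimits_1[\mathcal{B}_1]\le(3/4)^L\le e^{-L/4}\le\delta/4.
\]

Let $\mathcal{B}_2$ be the event that $\sum_{t\text{ live}}f_t>L$. By (\ref{e-draw}) and (\ref{e-Z}), a live draw discards $j$ with conditional probability at least $\gamma f_t/2\ge f_t/4$. The number $f_t$ is known before draw $t$, and $(1-f_t/4)e^{f_t/4}\le1$. Therefore
\[
W_t=\mathbf{1}\{\tau>t\}\exp\Bigl(\tfrac14\sum_{t'\le t}f_{t'}\Bigr)
\]
is a nonnegative supermartingale with $W_0=1$. On $\mathcal{B}_2$, let $t$ be the first draw at which the partial sum exceeds $L$. Then $\tau>t-1$ and $f_t\le1$, so $W_{t-1}>e^{(L-1)/4}$. The maximal inequality for nonnegative supermartingales gives
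\[
\Pr\nolimits_1[\mathcal{B}_2]\le e^{-(L-1)/4}\le\delta/4.
\]

Now consider a call to $\IP$ made when at most $L$ live split draws have occurred in the run so far. Let $k$ be the number of them in the current round. Let $w'$ be the input of the call, and let $w$ be the input that the same reduced history would produce without $j$. They differ in at most $k\le L$ entries. Write $\pi',\pi$ for the laws of $\IP(w')$ and $\IP(w)$. Group privacy gives
\[
\sum_u\bigl(\pi'(u)-e^{k/L}\pi(u)\bigr)_+\le ek\delta_1.
\]
For the analysis only, when the call returns $u$, \emph{flag} it with probability $(1-e^{k/L}\pi(u)/\pi'(u))_+$. Given the past, the call is then flagged with probability at most $ek\delta_1$, and
\begin{equation}\label{e-call}
\Pr\nolimits_1[\text{the call returns $u$ and is not flagged}\mid\text{past}]\le e^{k/L}\pi(u).
\end{equation}
Let $\mathcal{B}_3$ be the event that some call is flagged. In every run, the numbers $k$ of the calls considered sum to at most $L$. Hence $\Pr_1[\mathcal{B}_3]\le eL\delta_1\le\delta/2$.

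\medskip
\noindent\textbf{Comparing histories.} Let $\mathcal{G}$ be the complement of $\mathcal{B}_1\cup\mathcal{B}_2\cup\mathcal{B}_3$, so that $\Pr_1[\mathcal{G}]\ge1-\delta$. A pair $(\omega,\tau)$ determines all drawn patterns and recorded values. It also determines whether $\mathcal{B}_1$ or $\mathcal{B}_2$ occurs. Fix a pair for which neither does. Expand $\Pr_1[\omega,\tau,\mathcal{G}]$ and $\Pr_0[\omega]$ by the chain rule and compare the factors.

Coins and draws that are not live contribute equal factors. By (\ref{e-draw}) and (\ref{e-Z}), a live draw contributes at most $e^{f_t/L}$ times its factor under $\Pr_0$. By (\ref{e-call}), a call contributes at most $e^{k/L}$ times its factor under $\Pr_0$. The live $f_t$ sum to at most $L$, and so do the numbers $k$. Therefore
\[
\Pr\nolimits_1[\omega,\tau,\mathcal{G}]\le e^2\Pr\nolimits_0[\omega].
\]

It remains to count the values of $\tau$ that can occur with a given $\omega$ on $\mathcal{G}$. A safe draw never discards $j$, and a live fatal draw always does. So $\tau$ is one of the first $L$ split draws of $\omega$, or else it is the first fatal draw of $\omega$, read as $\infty$ if there is none. These are at most $L+1$ values. Summing over them, and over the $\omega$ whose transcript is in $\mathcal{E}$, proves the lemma.
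\end{proof}

Let $S,S'$ be datasets that differ only at index $j$, and let $\mathcal{E}$ be a set of transcripts. Let $\mu$ be the probability of $\mathcal{E}$ given $j\notin P$. It is the same for both datasets. Averaging Lemma \ref{l-one} over $P_0=P\setminus\{j\}$ gives
\[
\Pr\nolimits_S[\mathcal{E}]\le(1-q)\mu+q\bigl(8(L+1)\mu+\delta\bigr)\le(1-q+\varepsilon/2)\,\mu+\delta.
\]
Also $\Pr_{S'}[\mathcal{E}]\ge(1-q)\mu$ and $q\le1/2$. Hence $\Pr_S[\mathcal{E}]\le(1+\varepsilon)\Pr_{S'}[\mathcal{E}]+\delta$, which proves Theorem \ref{t-priv}.\qed

\subsection{Proof of Lemma \ref{l-round}}\label{p-round}

A draw chooses among at most $e^V$ patterns. A pattern whose size exceeds the smallest size by more than $\Lambda$ has probability at most $\gamma^\Lambda=e^{-V}\eta/(3T)$. A union bound over patterns and draws shows that (i) fails with probability at most $\eta/3$.

Each recorded value equals $\phi(\theta)$ for some $\theta\in\Theta$ that has the drawn pattern. The records that $\theta$ violates are discarded in that draw, so $\theta$ satisfies all later survivors. Let $\theta^-$ and $\theta^+$ be such points for the smallest and the largest value of the round. Then (ii) holds unless some call to $\IP$ fails, which has probability at most $\rho\eta_1=\eta/3$.\qed

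\subsection{Proof of Theorem \ref{t-solve}}\label{p-solve}

The strategy has $d$ stages. At the start of stage $i$ it holds a prefix $z\in\R^{i-1}$, which is a function of the transcript.

\medskip
\noindent\textbf{A public discretisation.} For a subfamily $\mathcal{R}\subseteq\C$ of at most $m$ constraints, let
\[
A_z(\mathcal{R})=\{\theta_i:\theta\in F_z\text{ and }\theta\in C\text{ for all }C\in\mathcal{R}\}\subseteq\R.
\]
For a set $R$ of indices, $A_z(R)$ refers to the constraints it indexes. In Setting (A), $A_z(\mathcal{R})$ is an interval, so it has at most two boundary points. In Setting (B) it is a union of projections of at most $e^K$ connected sets. Each projection is an interval, so $A_z(\mathcal{R})$ has at most $2e^K$ boundary points.

Let $E$ be the set of boundary points of all the sets $A_z(\mathcal{R})$. There are at most $2^M$ subfamilies, so $E$ is finite. It depends on $\C$, $m$ and $z$, and not on the dataset. Call the points of $E$ and the components of $\R\setminus E$ \emph{pieces}. There are at most $N$ pieces, and we order them from left to right. Every $A_z(\mathcal{R})$ is a union of pieces, because a component of $\R\setminus E$ is connected and contains none of its boundary points. Fix a representative point in each piece.

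\medskip
\noindent\textbf{The strategy.} During stage $i$, the strategy maintains a nonempty set $I$ of consecutive pieces. At first $I$ contains all pieces. In each round the strategy names
\[
\phi(\theta)=\text{the piece that contains }\theta_i,\qquad\Theta=\{\theta\in F_z:\phi(\theta)\in I\},
\]
and receives $u\in I$.
\begin{itemize}
\item In Setting (A), it replaces $I$ by $\{u\}$.
\item In Setting (B), it tosses a fair coin and replaces $I$ by $\{u'\in I:u'\le u\}$ or by $\{u'\in I:u'\ge u\}$.
\end{itemize}
After $r$ rounds it appends to $z$ the representative of the first piece of $I$. The prefix obtained after stage $d$ is $\hat\theta$.

\medskip
\noindent\textbf{The bisection.} Consider Setting (B), and fix the prefix $z$ of a stage. Partition $F_z$ into at most $e^K$ connected sets on which the pattern on $P$ is constant. Let $E_P$ be the set of endpoints of their projections on coordinate $i$, so that $|E_P|\le2e^K$. For \emph{every} $R\subseteq P$, the set $A_z(R)$ is a union of some of these projections. Its boundary therefore lies in $E_P$.

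Two adjacent pieces consist of a point and an open interval. Call such a pair a \emph{cut} if the point is in $E_P$. There are at most $4e^K$ cuts. If $A_z(R)$ contains exactly one of two adjacent pieces, then the point is on its boundary, so the pair is a cut. Consequently:
\begin{equation}\label{e-flat}
\text{if $I$ contains no cut, each $A_z(R)$ with $R\subseteq P$ contains all pieces of $I$ or none.}
\end{equation}
Whatever the answer $u$ is, each adjacent pair in $I$ lies in exactly one of the two sides. The coin is tossed afresh, so each round halves the expected number of cuts in $I$. After $r$ rounds, a cut remains with probability at most $4e^K2^{-r}\le\eta/(3d)$. With probability at least $1-\eta/3$, every stage therefore ends with no cut in $I$.

\medskip
\noindent\textbf{Feasibility is maintained.} Assume the conclusions of Lemma \ref{l-round} and, in Setting (B), that every stage ends with no cut. This has probability at least $1-\eta$. Consider the end of a round, with survivors $R$ and answer $u$. By part (ii) of the lemma, $A_z(R)$ contains a piece of $I$ that is at most $u$ and a piece of $I$ that is at least $u$.

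In Setting (A), $A_z(R)$ is an interval, so it contains the piece $u$. In Setting (B), it contains a piece of the new $I$, whichever side was kept. After the last round of the stage it contains all of $I$, by (\ref{e-flat}). So in both settings the coordinate appended at the end of a stage lies in $A_z(R)$.

It follows that each round after the first begins with a set $\Theta$ that contains a point satisfying all survivors. It also follows that $\hat\theta$ satisfies all final survivors.

\medskip
\noindent\textbf{Counting the discarded records.} The first draw has $\Theta=\R^d$, so it discards at most $\min_\theta\err_P(\theta)+\Lambda$ records. Before every other draw, $\min_{\theta\in\Theta}\err_R(\theta)=0$. We have just shown this for the first draw of a round. Within a round, it is witnessed by any point that had the previously drawn pattern. So every other draw discards at most $\Lambda$ records. Since $\hat\theta$ violates only discarded records, $\err_P(\hat\theta)\le\min_\theta\err_P(\theta)+T\Lambda$.

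Finally, $\log_2N=O(M+r)$, so $\log^*N=O(\log^*M+\log^*r)$. With $T=drB$ and Fact \ref{f-ip}, this gives the stated order of $D$.\qed

\subsection{Proof of Theorem \ref{t-learn}}\label{p-learn}

Run the \ap\ with the strategy of Theorem \ref{t-solve}, with $\eta/3$ in place of $\eta$. The output is a function of the transcript, so it is private by Theorem \ref{t-priv}. Here $M\le2|\X|$, $V=v\ln(m+1)$ and $r=O(\kappa\ln(2m)+\ln(d/\eta))$. Hence
\[
D=\tO(dv\kappa\log^*|\X|)\cdot\mathrm{polylog}(m).
\]

Let $p=|P|$. If $qm\ge8\ln(3/\eta)$, Chernoff's bound gives $p\ge qm/2$ with probability at least $1-\eta/3$. Given $P$, the kept examples are i.i.d.\ from $\D$. By the standard VC bounds \cite{bbl}, there is an absolute constant $c$ such that, with probability at least $1-\eta/3$, all $\theta$ satisfy
\[
\Bigl|\risk_\D(\theta)-\frac{\err_P(\theta)}{p}\Bigr|\le c\sqrt{\frac{v+\ln(1/\eta)}{p}},\qquad
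\risk_\D(\theta)\le\frac{2\,\err_P(\theta)+c\,\bigl(v\ln(2p)+\ln(1/\eta)\bigr)}{p}.
\]
Combine these with Theorem \ref{t-solve}. The first bound gives excess risk at most $\alpha$ once $p$ is a large enough multiple of $D/\alpha+(v+\ln(1/\eta))/\alpha^2$. If $\D$ is realizable then $\err_P(\hat\theta)\le D$, and the second bound gives risk at most $\alpha$ once $p$ is a large enough multiple of $(D+v\ln(2m)+\ln(1/\eta))/\alpha$. These requirements depend only polylogarithmically on $m$, and $1/q=O(\ln(1/\delta)/\varepsilon)$. So $qm/2$ meets them at the stated sample size.\qed

\subsection{Proof of Corollary \ref{c-models}}\label{p-models}

We use two published counts.
\begin{itemize}
\item[(F1)] \cite{bpr} The sign conditions of $n$ polynomials of degree at most $\Delta$ on $\R^k$ have, in total, at most $\sum_{l\le k}\binom nl4^l\Delta(2\Delta-1)^{k-1}\le(10n\Delta)^k$ connected components.
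\item[(F2)] \cite{basu} Let $U\subseteq\R^k\times\R^l$ be closed and definable in an o-minimal expansion of the real field. There is a constant $c_U$ such that, for any $n$ sections $\{\theta:(\theta,x)\in U\}$, the atoms of the Boolean algebra they generate have at most $c_Un^k$ connected components in total.
\end{itemize}

\noindent(a) A halfspace in $\R^d$ has $d+1$ parameters, and $v\le d+1$. Each constraint is an open or closed halfspace of the parameter space. We are in Setting (A), so $\kappa=1$.

\medskip
\noindent(b) On a fibre, the pattern of $m$ constraints is determined by the signs of at most $ms$ polynomials of degree at most $\Delta$, in at most $d$ variables. By (F1) we may take $K(m)=d\ln(10ms\Delta)$, so $\kappa=O(d\ln(2s\Delta))$. Goldberg and Jerrum \cite{gj} show that $v=O(d\ln(2s\Delta))$. They also show that a computation with $t$ arithmetic operations and comparisons has $s,\Delta\le2^{O(t)}$.

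\medskip
\noindent(c) A definable set is a finite union of cells, and cells are locally closed \cite{vdd}. So $\{(\theta,x):h_\theta(x)=1\}$ is a Boolean combination of finitely many closed definable sets $U_1,\dots,U_n$. For each $i\in[d]$, apply (F2) to $\bigcup_lU_l\times\{l\}$, treating $x$, $l$ and the first $i-1$ coordinates of $\theta$ as the parameters of the section. This gives $K(m)\le d\ln m+c$, where $c$ depends only on the model. Hence $\kappa$ is bounded in terms of the model. So is the VC dimension, because a shattered set of size $m$ has $2^m\le e^{K(m)}$.\qed

\subsection{Proof of Theorem \ref{t-rel}}\label{p-rel}

We treat the synthetic sample itself as the parameter. As in sample-and-aggregate \cite{nrs}, blocks of examples play the role of records.

Cut the data into $m$ blocks of $k$ examples each. Call a block $b$ \emph{good} if $\disc(b,\D)\le\alpha/6$. By the VC bound, some $k=O(v/\alpha^2)$ makes each block good with probability at least $0.9$. Put $d'=(a+1)k$. We read a point $Y\in\R^{d'}$ as a sample of $k$ examples in $\R^a\times\R$, where the label is $1$ if the last coordinate is nonnegative and $-1$ otherwise. To a block $b$ we attach the constraint
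\[
C_b=\{Y\in\R^{d'}:\disc(Y,b)\le\alpha/3\}.
\]
There are $M\le(2|\X|)^k$ possible constraints, so $\log^*M=O(\log^*|\X|+\log^*k)$.

\medskip
\noindent\textbf{The constraints are in Setting (B).} The condition $Y\in C_b$ says that $|\risk_Y(\theta)-\risk_b(\theta)|\le\alpha/3$ for all $\theta\in\R^d$. In the semialgebraic case, this inequality is determined by the signs of at most $2k(s+1)$ polynomials of degree at most $\Delta$ in $(\theta,Y)$. We use the following form of quantifier elimination \cite{bprqe}. A set defined with one block of $d$ quantified variables, $d'$ free variables and $n$ polynomials of degree at most $\Delta$ is $((2n\Delta)^{O(dd')},(2\Delta)^{O(d)})$-semialgebraic. Together with (F1), this gives
\[
K(m)\le\kappa\ln(2m),\qquad\kappa=O\bigl(d\,d'^2\ln(2ks\Delta)\bigr).
\]
Since $v=O(d\ln(2s\Delta))$, the numbers $k$, $d'$ and $\kappa$ are polynomial in $d$, $a$, $\ln(2s\Delta)$ and $1/\alpha$.

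In the o-minimal case, the set $\{(Y,b):Y\in C_b\}$ is definable. The argument of Subsection \ref{p-models}(c) then bounds $\kappa$ in terms of the model and $\alpha$.

\medskip
\noindent\textbf{The mechanism.} Apply Theorem \ref{t-solve} in $\R^{d'}$ to the $m$ constraints, with $V=K$ and with $\eta/3$ in place of $\eta$. Call its output $Y_0$. Return an element $\hat Y\in\Y$ that minimises $\disc(\cdot,Y_0)$, breaking ties by a fixed order. Changing one example changes one constraint, and $\hat Y$ is a function of the transcript. So the mechanism is private by Theorem \ref{t-priv}.

\medskip
\noindent\textbf{Accuracy.} Here $D=\tO(d'\kappa^2\log^*|\X|)\cdot\mathrm{polylog}(m)$. By Chernoff's bound, for some $m=\tO(d'\kappa^2\log^*|\X|/\varepsilon)$, the following two statements hold together with probability at least $1-2\eta/3$. First, $p=|P|\ge4D$. Second, at least $3p/4$ of the kept blocks are good. The mechanism then uses $km$ examples, which is within the stated bound.

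A good block, read as a point of $\R^{d'}$, satisfies the constraint of every good block, by the triangle inequality. Hence $\min\err_P\le p/4$. Except with probability $\eta/3$, Theorem \ref{t-solve} gives $\err_P(Y_0)\le p/2$. So $Y_0\in C_b$ for at least one good block $b$, and
\[
\disc(Y_0,\D)\le\alpha/3+\alpha/6=\alpha/2.
\]
For every $Y\in\Y$ we conclude that
\[
\disc(\hat Y,\D)\le\disc(\hat Y,Y_0)+\frac\alpha2\le\disc(Y,Y_0)+\frac\alpha2\le\disc(Y,\D)+\alpha.
\]
This proves Theorem \ref{t-rel}.\qed

\end{document}
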